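# The best robustness forces many local minima: sharp bounds for regression objectives, smooth or not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuo and Zuo proposed a smooth weighted least squares objective in order to combine the highest breakdown point with fast computation by derivative-based methods. We determine how far a change of objective can reduce the number of local minima that such methods face.

Consider a continuous function of the $n$ residuals, fixed before the data are seen, whose minimizers are scale equivariant and withstand $m$ outliers at every sample in general position. In regression through the origin with $p$ coefficients, it has at least $\binom{m+p}{p}$ separated local minima on a nonempty open set of samples. This holds with no further assumption when $n=2m+p$, which is a case of the highest breakdown point. It holds for every $m$ if the function is symmetric and nondecreasing in the absolute residuals. The nonsmooth least quantile objective never has more, so the bound is exact and smoothing cannot improve on it. With an intercept, the lower bound is $\binom{m+p-1}{p-1}$.

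We also treat bounded losses with an arbitrary data-driven scale, including that of Zuo and Zuo, when there are at least two slopes. At every sample, $m\ge p$ outliers can either break the estimator or create $\binom mp$ remote local minima. These results count local minima and are not bounds on running time.

**Key words and phrases:** weighted least squares, finite sample breakdown point, local minima, exact fit, least median of squares, computability.

**Running title:** Local minima of robust objectives.

## 1 Introduction

A sample $\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^q$ and $q\ge1$, is to be fitted by the linear model
$$y_i=w_i^\top\beta+e_i,\qquad \beta\in\mathbb R^p .$$
In regression *through the origin*, $w_i=x_i$ and $p=q$. In regression *with an intercept*, $w_i=(1,x_i^\top)^\top$ and $p=q+1$. Let $W$ be the matrix with rows $w_i^\top$, and let $r(\beta)=y-W\beta$ be the residual vector.

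Least squares minimizes a convex function of $r(\beta)$, and one outlier can ruin it. The least median and least trimmed squares estimators (LMS and LTS) [12] and S-estimators [14] minimize other functions of $r(\beta)$. Suitably tuned, they withstand $\lfloor(n-p)/2\rfloor$ outliers, the most that a regression equivariant estimator can [13]. Their objectives have many local minima.

Zuo and Zuo [18] attribute much of the computational difficulty to a lack of smoothness. They propose the weighted least squares (WLS) objective
$$\sum_{i=1}^n w(r_i^2/c^*)\,r_i^2,\qquad c^*=\operatorname{Med}_i\{y_i^2\},\tag{1}$$
with a differentiable weight function $w$, and minimize it by conjugate gradients. They also report that the output is usually little better than the starting point. Could another weight function, or an entirely different objective, keep the best robustness and have few local minima?

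Earlier counts concern particular objectives. Steele and Steiger [15] studied the local minima of LMS in simple regression. The closest work is that of Krivulin [9], who found their exact number in every dimension; see also Clarkson [3]. Auer, Herbster and Warmuth [1] constructed data on which a single neuron with a bounded loss has exponentially many local minima. In the other direction, certain nonconvex losses have simple landscapes under distributional assumptions [10, 11, 17].

Hardness results such as [2, 7] do not count local minima. Neither do the instability results [5, 8], whose nearly degenerate samples resemble ours. We know of no earlier lower bound on the number of local minima that follows from the breakdown point, whatever the form of the objective.

We prove such bounds for continuous, scale equivariant objectives. They show that Krivulin's count is a cost of robustness itself. In regression through the origin, no symmetric monotone objective that withstands $m$ outliers has a smaller worst case than the least quantile objective. When $n=2m+p$, neither symmetry nor monotonicity is needed. A separate theorem covers (1), whose scale is not a function of the residuals. We do not use the equivariance and breakdown claims made for (1) in [18].

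Section 2 defines the objectives and the way local minima are counted. Section 3 gives the lower bounds, and Section 4 gives objectives that attain or approach them. Section 5 contains examples and Section 6 concludes. The proofs are in the Appendix.

## 2 A class of objective functions

### 2.1 Residual objectives

Throughout, $m\ge1$ and $n\ge2m+p$. A *residual objective* is a continuous function $F:\mathbb R^n\to\mathbb R$. It may depend on $n$, $p$ and $m$, but not on the sample. Put
$$O(\beta)=F(y-W\beta),\qquad T(W,y)=\operatorname*{arg\,min}_{\beta\in\mathbb R^p}O(\beta).$$
The set $T$ is automatically regression and affine equivariant.

Observations are in *general position* if any $p$ of their vectors $w_i$ are linearly independent [13]. This condition does not involve the responses, so it allows a perfect fit. We make two assumptions.

**A1** (scale equivariance). $T(W,sy)=sT(W,y)$ for all $s>0$, all $y$ and all $W$ of rank $p$.

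**A2** (resistance to $m$ outliers). For each sample in general position there is a bounded set with the following property. After any replacement of at most $m$ observations, $T$ is nonempty and lies in that set.

Assumption A1 holds for every positively homogeneous $F$. Assumption A2 says that the replacement breakdown point [4] exceeds $m/n$, whichever minimizer is reported. Write
$$g=n-2m-p .$$
The highest breakdown point corresponds to $g\in\{0,1\}$.

We call $F$ *symmetric* if it is invariant under permutations of the coordinates. We call it *monotone* if $F(r)\le F(r')$ whenever $|r_i|\le|r'_i|$ for all $i$. The LMS and LTS objectives and the usual S-scales have both properties.

### 2.2 Wells

Counting minimizing points would overstate the difficulty of a flat objective. We count regions instead.

**Definition 2.1** A *well* of $O$ is a nonempty bounded open set $U\subset\mathbb R^p$ such that
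$$\min_{\overline U}O<\min_{\partial U}O .$$
We say that $O$ *has $N$ wells* if it has $N$ pairwise disjoint ones. Let $\mathcal N(F)$ be the supremum of such $N$ over all samples.

Every well contains a local minimizer, and every strict local minimizer lies in arbitrarily small wells. Two further properties follow from the definition and continuity.

**P1** A path that starts in a well, below the minimum over its boundary, cannot leave the well without increasing $O$.

**P2** Any finite family of wells survives all sufficiently small changes of the sample.

By P2, a lower bound on $\mathcal N(F)$ holds on a nonempty open set of samples, which includes samples in general position. Likewise, an upper bound need only be checked on a dense set.

## 3 Lower bounds on the number of wells

### 3.1 Arbitrary objectives

The first result assumes nothing about the form of $F$.

**Theorem 3.1** If a residual objective $F$ satisfies A1 and A2, then
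$$\mathcal N(F)\ \ge\ \binom{m+q}{q}\Big/(2m+2q+1)^{g}.$$
In particular, $\mathcal N(F)\ge\binom{m+q}{q}$ when $n=2m+p$.

**Proof:** see the Appendix. □

The proof rests on a description of the global minimizers of $F$ on $\mathbb R^n$. Denote their set by $Z$. Put $Z^*=Z$ through the origin, and $Z^*=Z+\mathbb R\mathbf 1$ with an intercept. Let $X$ be the matrix with rows $x_i^\top$. Call a vector *spread* if no nonzero value occurs more than $q$ times among its entries.

**Lemma 3.1** Assume A1 and A2.

(a) If $n-m$ observations in general position satisfy $y_i=w_i^\top\beta$, then $T=\{\beta\}$.

(b) $Z$ is a closed cone that contains every vector with at most $m$ nonzero entries.

(c) Every spread vector in $Z^*$ has at least $m+p$ zero entries.

(d) Let $U\subset\mathbb R^q$ be bounded and open. Suppose that $y-X\theta\in Z^*$ for some $\theta\in U$ and for no $\theta\in\partial U$. Then $U$ is a well through the origin. With an intercept, $(-R,R)\times U$ is a well for all large $R$.

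**Proof:** see the Appendix. Part (a) is the classical exact fit property [13]. □

**Remarks 3.1** When $g=0$, all the wells but one can be made spurious. The sample in the proof has $n-m-q$ observations at the origin. Each well contains a hyperplane through the origin and $q$ of the other observations.

Choose one of these hyperplanes, and move the observations at the origin to generic nearby points on it. The wells survive by P2. The sample now consists of $n-m$ perfectly fitted observations in general position and $m$ outliers. By Lemma 3.1(a), only the chosen well contains a global minimizer. □

### 3.2 Symmetric objectives

For symmetric objectives the dependence on $g$ disappears, so any level of robustness has a cost.

**Theorem 3.2** Let $F$ be a symmetric residual objective that satisfies A1 and A2.

(i) With $u=\min(m,q)$,
$$\mathcal N(F)\ge(1+\lfloor q/u\rfloor)^u\ge2^{\min(m,q)} .$$

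(ii) If $F$ is also monotone, then $\mathcal N(F)\ge\binom{m+q}{q}$.

**Proof:** see the Appendix. □

Part (i) allows objectives that prefer a huge residual to a moderate one, as the loss in (1) does.

### 3.3 Weighted least squares with a data-driven scale

Objective (1) depends on the sample through $c^*$ as well as through the residuals. The same is true of the last stage of an MM-estimator [16]. To cover these, consider
$$O_s(\beta)=\sum_{i=1}^n\rho\big(r_i(\beta)/s\big),\qquad s>0,$$
under the following assumption.

**A3** The function $\rho$ is even and continuous, and has a limit $L$ at infinity. For some $c_1,c_2>0$,
$$c_1\min(t^2,1)\le\rho(t)\le c_2\min(t^2,1).$$

Monotonicity is not required. When $c^*>0$, objective (1) equals $c^*O_s$ with $s=\sqrt{c^*}$ and $\rho(t)=w(t^2)t^2$. The weight function of [18], with tuning constants $c$ and $k$, satisfies A3 with $L=2ck/(e^k-1)$. The bisquare, Welsch and Geman–McClure losses also satisfy A3.

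**Theorem 3.3** Assume A3, $q\ge2$ and $m\ge p$. Fix any sample, any $m$ of its observations and any $B>0$. These observations can be replaced in such a way that, for every $s>0$, at least one of the following holds:

(i) $O_s$ has no global minimizer in the ball $\|\beta\|\le B$;

(ii) $O_s$ has $\binom mp$ wells outside that ball.

**Proof:** see the Appendix. □

**Remarks 3.2** One contamination works for all $s$, so the scale may be any function of the contaminated sample. If the resulting estimator withstands $m$ outliers at the given sample, then (i) fails for large $B$, and (ii) must hold. The given sample may be perfectly regular, for instance normal. Thus no tuning of the weight function in (1), and no replacement for $c^*$, avoids both alternatives. □

## 4 Attainment of the bounds

### 4.1 The least quantile objective

Let $Q(r)$ be the $(m+1)$th largest of $|r_1|,\dots,|r_n|$. Minimizing $Q$ gives the least quantile of squares estimator, of which LMS is the median case. The next result is due to Rousseeuw [12, 13] for robustness and to Krivulin [9] for the count.

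**Lemma 4.1** $Q$ is a symmetric monotone residual objective that satisfies A1 and A2, and $\mathcal N(Q)\le\binom{m+p}{p}$.

**Proof:** see the Appendix, where we include the argument for completeness. □

**Theorem 4.1** Consider the residual objectives that satisfy A1 and A2. If $g>0$, restrict attention to symmetric monotone ones. Through the origin,
$$\min_F\mathcal N(F)=\binom{m+p}{p},$$
and $Q$ attains the minimum. With an intercept,
$$\binom{m+p-1}{p-1}\le\min_F\mathcal N(F)\le\binom{m+p}{p}.$$

**Proof:** Combine Theorem 3.1, Theorem 3.2(ii) and Lemma 4.1. □

### 4.2 A differentiable objective

A differentiable objective can come close to the optimum. Take the S-scale [14] based on
$$\rho_0(t)=\begin{cases}2t^2,&|t|\le\frac12,\\ 1-2(1-|t|)^2,&\frac12\le|t|\le1,\\ 1,&|t|\ge1.\end{cases}$$
Set $\sigma(r)=0$ if $r$ has at most $m$ nonzero entries. Otherwise define $\sigma(r)>0$ by
$$\sum_{i=1}^n\rho_0\big(r_i/\sigma(r)\big)=m+\tfrac12 .\tag{2}$$
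Where $\sigma>0$, a stationary point solves weighted least squares equations. As in (1), the weights are constant for small residuals and decrease for larger ones.

**Theorem 4.2** The function $F=\sigma^2$ is continuously differentiable, symmetric and monotone. It satisfies A1 and A2, and
$$\mathcal N(F)\le\Big(\frac{4en}{p+1}\Big)^{p+1}.$$

**Proof:** see the Appendix. □

Together with Theorem 3.1, this determines the growth rate at $m=\lfloor(n-p)/2\rfloor$. With or without an intercept, the smallest value of $\log\mathcal N(F)$ under A1 and A2 is
$$p\log(n/p)+O(p+\log n),$$
whether or not $F$ is required to be differentiable.

## 5 Examples and comparison

**Example 1** (**Simple linear regression**) Let $p=2$, with an intercept, and let $n=2m+2$. Place $m+1$ observations at $(0,0)$ and the others at $(1,1),\dots,(1,m+1)$. Under A1 and A2, each line $y=jx$, $1\le j\le m+1$, lies in its own well, whatever $F$ is.

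Now spread the first $m+1$ observations slightly along $y=x$. That line becomes the unique global minimizer, and the other $m$ wells remain.

**Example 2** (**The simulation sizes of [18]**) With an intercept and the highest breakdown point, the bounds are as follows.

| $n$ | $p$ | $m$ | Any $F$: at least | Symmetric monotone $F$: at least | $Q$: at most |
|---|---|---|---|---|---|
| 50 | 5 | 22 | 283 | 14,950 | 80,730 |
| 100 | 10 | 45 | $5.3\times10^{9}$ | $5.3\times10^{9}$ | $3.0\times10^{10}$ |
| 200 | 20 | 90 | $7.9\times10^{20}$ | $7.9\times10^{20}$ | $4.4\times10^{21}$ |

Table 1: Bounds on the worst-case number of wells under A1 and A2.

**Example 3** (**Symmetry is needed at low breakdown points**) Suppose $n\ge(m+1)(m+p)$. As in median-of-means methods, split the observations into blocks. Use $m+1$ blocks of size at least $m+p$, and let $F$ be the smallest of their residual sums of squares. This objective is monotone and satisfies A1.

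It also satisfies A2. After contamination one block is clean, so the minimum of $O$ is uniformly bounded. The block that attains it has at least $p$ clean observations, which bounds the minimizer.

A local minimizer of $O$ minimizes the convex sum of squares of a block that is active there. Minimizers in two disjoint wells cannot share a block, because the segment between them would violate P1. Hence $\mathcal N(F)\le m+1$.

So symmetry cannot be removed from Theorem 3.2, and some loss as $g$ grows is unavoidable in Theorem 3.1.

## 6 Concluding remarks

Smoothing an objective makes each well easier to descend. In the settings of Theorem 4.1, it cannot bring the worst-case number of wells below $\binom{m+q}{q}$. Through the origin, this number is already attained by the least quantile objective.

The results have limits. The samples behind Theorems 3.1 and 3.2 are nearly degenerate, so they do not conflict with simple landscapes under distributional assumptions. Theorem 3.3 starts from any sample but needs outliers of high leverage. Objectives whose weights depend on the carriers are not covered, and an algorithm may jump between wells or find a good start by other means.

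We have not determined the exact minimum with an intercept, or for arbitrary $F$ when $g=1$. Nor do we know whether a differentiable objective can attain $\binom{m+p}{p}$ exactly.

## Appendix

**Proof of Lemma 3.1**

(a) By regression equivariance, take $\beta=0$. Keep the $n-m$ given observations, and complete them to a sample in general position with all responses zero. For every $s>0$, the sample $(W,sy)$ arises from this one by at most $m$ replacements. By A1 and A2, the sets $sT(W,y)$ are nonempty and uniformly bounded. Hence $T(W,y)=\{0\}$.

(b) Let $z$ have at most $m$ nonzero entries. Let $r$ be such that $d=z-r$ has distinct nonzero entries. The carriers $x_i=(d_i,d_i^2,\dots,d_i^q)^\top$ are in general position in both models, and $d$ is a column of $W$. Part (a) with $y=z$ gives $F(z)<F(z-d)=F(r)$. Such vectors $r$ are dense, so $z\in Z$ by continuity.

The set $Z$ is closed. To see that it is a cone, let $z\in Z$, $r\in\mathbb R^n$ and $s>0$. Choose $W$ of rank $p$ whose column space contains $z-r$. Then $0\in T(W,z)$, so $0\in T(W,sz)$ by A1. This gives $F(sz)\le F(sr)$. Since $r$ is arbitrary, $sz\in Z$.

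(c) Suppose that $z\in Z^*$ is spread and has fewer than $m+p$ zeros. Delete $m$ indices, including as many zeros of $z$ as possible. Among the remaining $n-m$ entries there are at most $p-1$ zeros.

Through the origin, any $p$ of these entries therefore include a nonzero one. With an intercept, no $p$ of them are equal, because $q=p-1$.

Take $z$ as the first column of $X$, and choose the other columns generically. In either model, the $n-m$ remaining rows of $W$ are then in general position. By (a) with $y=0$, the only minimizer is $\beta=0$. But $z\in Z^*$ means that $-W\beta\in Z$ for some $\beta$ whose first slope is $-1$. That $\beta$ is also a minimizer, a contradiction.

(d) Through the origin, $O$ attains the global minimum of $F$ in $U$ and exceeds it on the compact set $\partial U$. So $U$ is a well.

With an intercept, (a) applied to $y=0$ and a design in general position shows that $\pm\mathbf 1\notin Z$. Suppose that $y-X\theta-\beta_0\mathbf 1\in Z$ along a sequence with $\theta\in\overline U$ and $|\beta_0|\to\infty$. Dividing by $|\beta_0|$ and using (b) would put $\mathbf 1$ or $-\mathbf 1$ in $Z$. Hence, for large $R$, the residual vector belongs to $Z$ somewhere in $(-R,R)\times U$ and nowhere on its boundary. □

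**Proof of Theorem 3.1**

*The samples.* For $\theta=(\theta_1,\dots,\theta_q)^\top$, define the monic polynomial
$$P_\theta(t)=t^q-\sum_{l=1}^q\theta_l\,t^{l-1}.$$
A *node* at $t$ is the observation with $x=(1,t,\dots,t^{q-1})^\top$ and $y=t^q$. Its entry in $y-X\theta$ is $P_\theta(t)$. A *null observation* has $x=0$ and $y=0$, and its entry is zero.

Our samples consist of distinct nodes and null observations. Since $P_\theta$ takes each value at most $q$ times, $y-X\theta$ is always spread. Call $\theta$ *optimal* if $y-X\theta\in Z^*$.

Let $N=m+q$. For $S=\{i_1<\dots<i_q\}\subset\{1,\dots,N\}$ and $0\le\eta<1/2$, put
$$D(S,\eta)=\Big\{\theta:\ P_\theta(t)=\prod_{l=1}^q(t-\tau_l),\ \ |\tau_l-i_l|\le\eta\ \text{ for all }l\Big\}.$$
On the open cube of half-width $1/2$, the map from roots to coefficients is injective and has a nonsingular Jacobian. So for $\eta>0$, the set $D(S,\eta)$ is the closure of a bounded open set. Its boundary consists of the points with $|\tau_l-i_l|=\eta$ for some $l$. Different sets $S$ give disjoint sets $D(S,\eta)$.

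*The induction.* Put $V=\binom Nq$, $\Lambda=2N+1$ and $\eta_j=j/(2g+4)$. For $j=0,1,\dots,g$, we either find the required wells or reach a stage $j$ with the following properties.

- The sample has nodes $1,\dots,N$, and one further node of the form $i\pm\eta_l$, with $i$ an integer, for each $l=1,\dots,j$. Its other observations are null.
- There is a family $\mathcal S_j$ of at least $V/\Lambda^j$ sets $S$ such that $D(S,\eta_j)$ contains an optimal point.

At stage $0$, take all sets $S$. At the single point of $D(S,0)$, the vector $y-X\theta$ has exactly $m$ nonzero entries. That point is optimal by Lemma 3.1(b).

Suppose we have reached stage $j<g$. Divide $\mathcal S_j$ into $\Lambda$ classes as follows. The first class consists of the sets $S$ for which $\partial D(S,\eta_{j+1})$ has no optimal point. For every other $S$, choose an optimal boundary point. Its polynomial vanishes at one of the $2N$ numbers $i\pm\eta_{j+1}$, $1\le i\le N$. Classify $S$ by one such number. Some class has at least $V/\Lambda^{j+1}$ members.

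If this is the first class, Lemma 3.1(d) gives at least $V/\Lambda^{j+1}\ge V/\Lambda^g$ disjoint wells, and we are done.

Otherwise the chosen polynomials in this class have a common root $t^*$. Replace one null observation by the node at $t^*$, which differs from all earlier nodes. At each chosen point the new entry is $P_\theta(t^*)=0$. Thus the entire vector $y-X\theta$ is unchanged there, and the point remains optimal. This class serves as $\mathcal S_{j+1}$.

*The last stage.* At stage $g$ there are $n-N-g=m+p-q$ null observations. By Lemma 3.1(c), a point can be optimal only if all $q$ roots of its polynomial are nodes. On $\partial D(S,\eta_{g+1})$, some root has the form $i\pm\eta_{g+1}$ and is not a node. So this boundary has no optimal point. By Lemma 3.1(d), the members of $\mathcal S_g$ give at least $V/\Lambda^g$ disjoint wells. □

**Proof of Theorem 3.2**

(i) Among the spread vectors in $Z^*$, choose $z$ with the largest number $K$ of nonzero entries. By Lemma 3.1(b), $K\ge m$. By Lemma 3.1(c), $z$ has at least $q$ zeros.

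Write $q=k_1+\dots+k_u$ with each $k_j\ge\lfloor q/u\rfloor$. Form $u$ disjoint groups of coordinates, the $j$th consisting of one nonzero coordinate of $z$ and $k_j$ zero coordinates. Let $E$ be the set of vectors that agree with $z$ outside the groups and have the same sum as $z$ within each group. This is an affine space of dimension $q$, so $E=\{y-X\theta:\theta\in\mathbb R^q\}$ for a suitable sample.

Move the nonzero entry of each group to any position in that group. This produces $\prod_j(k_j+1)$ distinct points of $E$. They are permutations of $z$, so they belong to $Z^*$.

Let $z'$ be one of these points, and let $r\in E$ be close to it but different from it. The $q$ coordinates in the groups at which $z'$ vanishes determine a point of $E$. Hence $r$ is nonzero in at least one of them. The nonzero entries of $z'$ stay nonzero, so $r$ has more than $K$ nonzero entries.

Moreover, $r$ is spread. Entries that differ in $z'$ still differ in $r$, and at most $q$ zero entries have become nonzero. The maximality of $K$ now gives $r\notin Z^*$.

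Each of the $\prod_j(k_j+1)$ points is therefore isolated in $E\cap Z^*$. Apply Lemma 3.1(d) to small disjoint balls around the corresponding values of $\theta$.

(ii) Let $K\ge m$ be the largest number of nonzero entries of a vector $z\in Z$. After a permutation, every vector with at most $K$ nonzero entries is dominated in absolute value by $sz$ for large $s$. Since $Z$ is a cone and $F$ is symmetric and monotone, $Z$ consists exactly of the vectors with at most $K$ nonzero entries. Lemma 3.1(c), applied to one with $K$ distinct nonzero entries, gives $n-K\ge m+p>q$.

Use the nodes $1,\dots,K+q$ of the preceding proof, and make the other observations null. The vector $y-X\theta$ is spread, so only the value zero can occur $n-K$ times in it. In either model, it belongs to $Z^*$ exactly when $q$ nodes are roots of $P_\theta$. This happens at exactly $\binom{K+q}{q}\ge\binom{m+q}{q}$ points. Lemma 3.1(d) applies to small disjoint balls around them. □

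**Proof of Theorem 3.3**

*The contamination.* Choose generic $a_j\in\mathbb R^q$ and $b_j\in\mathbb R$, $1\le j\le m$, and put
$$\ell_j=b_j-\theta_0-a_j^\top\theta .$$
Through the origin, omit $\theta_0$ here and below. These affine functions on $\mathbb R^p$ determine $\binom mp$ distinct *vertices*. At each vertex exactly $p$ of them vanish, with linearly independent gradients; call these *active*. With an intercept, genericity also gives $\theta_0\ne0$ at every vertex.

Choose $v\in\mathbb R^q$ such that $a_j^\top v\ne0$ for all $j$, and $x_i^\top v\neq0$ for all retained $x_i\ne0$. For a large number $M$, take the $m$ outliers
$$\big(M^2a_j,\ M^2(b_j+Ma_j^\top v)\big).$$
Write the slopes as $Mv+\theta$ and the intercept as $M^2\theta_0$. The $j$th outlier then has residual $M^2\ell_j$. All constants below are independent of $M$ and $s$.

*Small scales.* The function $x\mapsto\rho(e^x)$ is continuous and has finite limits at both ends, so it is uniformly continuous. Choose $\omega\in(0,1)$ such that
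$$|\rho(t')-\rho(t)|\le\frac{c_1}{2n}\qquad\text{whenever }|t'-t|\le\omega|t|.\tag{3}$$
Take small disjoint closed balls centered at the vertices. Require that on each ball the inactive $\ell_j$, and $\theta_0$, differ from their central values by a relative amount at most $\omega/2$.

For large $M$, each retained residual then differs from its central value by a relative amount at most $\omega$. Indeed, with an intercept it equals $-M^2\theta_0+O(M)$. Through the origin it equals $-Mx_i^\top v+O(1)$, or is constant if $x_i=0$.

By compactness, there is $\delta>0$ such that at every boundary point of every ball some active function has $|\ell_j|\ge\delta$. Let $s\le\delta M^2$. In passing from the center to the boundary, the active terms of $O_s$ rise from zero to a total of at least $c_1$. By (3), the other terms fall by at most $c_1/2$ in total.

So the interior of each ball is a well. Its slopes are $Mv+O(1)$, so it lies outside $\|\beta\|\le B$ for large $M$. This proves (ii) when $s\le\delta M^2$.

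*Large scales.* Let $s=tM^2$ with $t>\delta$. On $\|\beta\|\le B$, every outlier has absolute residual at least $c_3M^3$, for some $c_3>0$ and all large $M$. Therefore
$$O_s(\beta)\ge c_1\min(c_3^2M^2/t^2,\,1)\qquad(\|\beta\|\le B).\tag{4}$$
At the fit with intercept zero and slopes $Mv$, all residuals are $O(M^2)$. Hence $O_s\le c_4/t^2$ there, for some $c_4>0$. Put $t_0=\sqrt{c_4/c_1}$. If $t>t_0$ and $M$ is large, this value is strictly below the right side of (4). So (i) holds.

It remains to treat $\delta<t\le t_0$. Uniformly for these $t$ and for $\|\beta\|\le B$,
$$O_s(\beta)\ge mL-o(1)\qquad(M\to\infty).$$
Since $q\ge2$ and the $a_j$ are generic, there is a vector $v'$ with $a_1^\top v'=0$ and $a_j^\top v'\ne0$ for $j\ge2$. Fix $\theta'$ with $a_1^\top\theta'=b_1$. Consider the fit with intercept zero and slopes $Mv+Mv'+\theta'$.

At this fit the first outlier has residual zero, the other outliers have residuals of exact order $M^3$, and the retained residuals are $O(M)$. The objective is thus $(m-1)L+o(1)$, uniformly in $t$. Since $L\ge c_1>0$, (i) holds for large $M$. □

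**Proof of Lemma 4.1**

Continuity, symmetry, monotonicity and A1 are immediate. After $m$ replacements in a sample in general position, any $n-m$ observations include at least $p$ original ones. So $Q(r(\beta))\to\infty$ as $\|\beta\|\to\infty$, uniformly over the replacements. Also $Q(r(0))$ is at most the largest original $|y_i|$. This proves A2.

For the count we use the counting argument of [3, 6]. By P2, we may take $W$ in general position and $y$ generic.

For each set $J$ of $p+1$ indices, the linear dependence among its rows has no zero coefficient. Hence $\max_{i\in J}|r_i|$ has a unique minimizer $\beta_J$. All $p+1$ absolute residuals there equal a common value $t_J>0$, and by genericity no other absolute residual equals $t_J$. Call $i$ a *violator* of $J$ if $|r_i(\beta_J)|>t_J$. Let $n_v$ be the number of sets $J$ with exactly $v$ violators.

Let $A$ be a set of at least $p+1$ indices. By Helly's theorem, the minimum of $\max_{i\in A}|r_i|$ is the largest $t_J$ with $J\subset A$. It follows that this maximum has a unique minimizer $\beta_J$, and that $J$ is the only $(p+1)$-subset of $A$ with no violator in $A$. Counting the sets $A$ of size $j$ gives
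$$\binom nj=\sum_{v=0}^{n-p-1}n_v\binom{n-p-1-v}{j-p-1},\qquad p+1\le j\le n .$$
This system is triangular. Counting the $j$-subsets of $\{1,\dots,n\}$ by their $(p+1)$th smallest element shows that its solution is $n_v=\binom{v+p}{p}$.

Now let $\beta$ be a local minimizer of $Q(r(\cdot))$, and let $A$ index $n-m$ smallest absolute residuals at $\beta$. The convex function $\max_{i\in A}|r_i|$ dominates $Q$ and equals it at $\beta$. It is therefore minimized at $\beta$, so $\beta=\beta_J$ for some $J$ with at most $m$ violators.

If $J$ had fewer than $m$ violators, a small move that reduces $p$ of the absolute residuals in $J$ would reduce $Q$. Thus $J$ has exactly $m$ violators. There are at most $n_m=\binom{m+p}{p}$ local minimizers, and hence at most that many wells. □

**Proof of Theorem 4.2**

The function $\rho_0$ is continuously differentiable, and $t\rho_0'(t)\ge\min\{\rho_0(t),1-\rho_0(t)\}$. At a solution of (2), put $t_i=r_i/\sigma$. Since $m+\frac12$ is at distance $\frac12$ from the integers,
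$$\sum_i t_i\rho_0'(t_i)\ge\tfrac12.\tag{5}$$
So (2) has a unique solution whenever $r$ has more than $m$ nonzero entries. By the implicit function theorem, $\sigma$ is continuously differentiable there, with bounded partial derivatives $\rho_0'(t_i)/\sum_jt_j\rho_0'(t_j)$.

Substitution in (2) shows that
$$Q\le\sigma\le2\sqrt n\,Q .$$
Thus $\sigma$ is continuous, and $\sigma^2$ is continuously differentiable on all of $\mathbb R^n$. These bounds also give A2, as in Lemma 4.1. Symmetry, monotonicity and homogeneity follow from (2).

By P2, we may assume that no $n-m$ observations lie on one hyperplane, so that $\sigma(r(\beta))>0$ for all $\beta$. Define
$$\Psi(\tau,\gamma)=\sum_i\rho_0(\tau y_i-w_i^\top\gamma),\qquad(\tau,\gamma)\in\mathbb R\times\mathbb R^p .$$
The $4n$ hyperplanes $\tau y_i-w_i^\top\gamma\in\{\pm\frac12,\pm1\}$ divide $\mathbb R^{p+1}$ into at most $\{4en/(p+1)\}^{p+1}$ closed convex cells. The gradient of $\Psi$ is affine on each cell.

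To a local minimizer $\beta$, associate the point $(\tau,\gamma)=(1,\beta)/\sigma(r(\beta))$. At this point $\Psi=m+\frac12$ and $\nabla_\gamma\Psi=0$. The left side of (5) equals $\tau\,\partial_\tau\Psi+\gamma^\top\nabla_\gamma\Psi$, so $\partial_\tau\Psi>0$ there.

Suppose that the minimizers in two disjoint wells give points in the same cell. On the segment joining these points, $\nabla_\gamma\Psi=0$ and $\partial_\tau\Psi>0$, because the gradient is affine. Since $\Psi$ has the same value at both ends, $\tau$ is constant on the segment, and so is $\Psi$.

By (2), $\sigma(r(\beta))=1/\tau$ along the whole segment between the two minimizers. This contradicts P1. Hence there is at most one well for each cell. □

## References

[1] Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

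[2] Bernholt, T. (2006). Robust estimators are hard to compute. Technical report, Universität Dortmund.

[3] Clarkson, K. L. (1993). A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.* 10, 427–433.

[4] Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

[5] Ellis, S. P. (1998). Instability of least squares, least absolute deviation and least median of squares linear regression. *Statist. Sci.* 13, 337–350.

[6] Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 569–590.

[7] Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. arXiv:1211.1041.

[8] Hettmansperger, T. P. and Sheather, S. J. (1992). A cautionary note on the method of least median squares. *Amer. Statist.* 46, 79–83.

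[9] Krivulin, N. (1992). An analysis of the least median of squares regression problem. In *Computational Statistics*, Vol. 1. Physica-Verlag. arXiv:1210.4963.

[10] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2747–2774.

[11] Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[12] Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

[13] Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley.

[14] Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. *Lecture Notes in Statistics* 26, 256–272. Springer.

[15] Steele, J. M. and Steiger, W. L. (1986). Algorithms and complexity for least median of squares regression. *Discrete Appl. Math.* 14, 93–100.

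[16] Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.* 15, 642–656.

[17] Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.

[18] Zuo, Y. and Zuo, H. (2023). Weighted least squares regression with the best robustness and high computability. arXiv:2312.05127.
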